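# The Price of Simultaneous Minimality in MeDIL Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement dependence inducing latent (MeDIL) causal model can be minimal in its number of latents or in its number of edges. We ask how close one model can come to both minima. For models given by edge clique covers on $n$ measurements, some model is always within a factor $1+n^{1/3}$ of both, and explicit graphs show that this order is optimal. We also determine the whole worst-case trade-off between latents and edges, up to an absolute constant, as a function of the clique number. When latents may cause other latents, the best simultaneous factor becomes $n^{1/2}$, up to logarithms.

## 1 INTRODUCTION

Many latent structures can explain the same dependencies among measured variables, so methods for learning such structures appeal to simplicity. Markham and Grosse-Wentrup (2020) make this appeal precise for measurements that do not cause one another. They build models from edge clique covers (ECCs) of the dependency graph and obtain two kinds of minimal model, one with the fewest latents and one with the fewest edges. They observe that the two can differ, and leave the choice to the practitioner.

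How much is at stake in this choice? If some model were always nearly minimal in both senses, the disagreement would be a side effect of insisting on exact optima. We show that this is not so, and we find the size of the disagreement.

Section 2 gives the definitions. Section 3 constructs graphs on which the two aims conflict, Section 4 gives an algorithm that matches these lower bounds, and Section 5 allows edges between latents. Together they prove the following.

(i) Among ECC models on at most $n$ measurements, the best factor within which both minima can always be approached is $\Theta(n^{1/3})$.

(ii) Suppose cliques have at most $\omega$ vertices, and we allow $1+\alpha$ times the minimum number of latents. For all $0\le\alpha\le\omega$, the worst-case factor lost in the number of edges of an ECC model is $\Theta(\min\{\omega,\sqrt{\omega/\alpha}\})$.

(iii) Among all MeDIL causal models, the factor in (i) is $\Omega(\sqrt{n/\log^3 n})$ and $O(\sqrt{n/\log n})$.

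Section 6 discusses consequences and the remaining gaps.

### 1.1 RELATED WORK

Minimizing the number of cliques in an ECC goes back to Erdős et al. (1966). Ennis et al. (2012) minimize the sum of the clique sizes, and show that this can require additional cliques.

The closest result to ours is Theorem 1 of Davoodi et al. (2015). They give a graph on $3q+2$ vertices whose unique cover with the minimum of $q+2$ cliques has total size $q^2+4q+2$, while another cover has total size $8q+2$. This is the lower bound in (ii) at $\alpha=0$, and we reuse their device of a matching between two cliques. However, their second cover has only $q+4$ cliques, so it is within a constant factor of both minima. We know of no earlier result showing that a constant factor can be impossible.

Ullah and Pothen (2026) construct covers whose cardinality and total size are both bounded in terms of the numbers of vertices, edges and non-edges. Our guarantees are instead relative to the two optima of the given graph.

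Our other tools come from the theory of rectifier networks (Jukna and Sergeev, 2013). The facts about the inner product matrix in Proposition 4 are standard there. Iván et al. (2014) use that matrix to compare edge minima at different depths, whereas we compare edges with latents within one class of models. Section 5 uses the grouping construction of Lupanov (1956) and a variant of Nechiporuk's counting argument (see Pippenger, 1980). The indexing by subsets in Proposition 6 is familiar from coded caching (Maddah-Ali and Niesen, 2014).

## 2 NEARLY MINIMAL MEDIL CAUSAL MODELS

Throughout, $D$ is a nonempty finite undirected graph without isolated vertices. Its vertices are measurements and its edges are their unconditional dependencies. Logarithms are binary, $[g]=\{1,\dots,g\}$, and all implied constants are absolute.

**Definition 1 (Model of a graph).** A *MeDIL causal model* is a directed acyclic graph (DAG) on latents and measurements, in which every measurement has a parent and no child, and every latent has a child. It is a *model of $D$* if its measurements are the vertices of $D$, and two distinct measurements have a common ancestor exactly when they are adjacent in $D$. It is *flat* if no edge joins two latents. We write $\ell(G)$ and $e(G)$ for the numbers of latents and edges of a model $G$.

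In the terms of Markham and Grosse-Wentrup, these are the observationally consistent and measurement-faithful models.

A flat model amounts to an ECC $\mathcal C$, with one latent for each clique. Its number of edges is the *weight* $w(\mathcal C)=\sum_{C\in\mathcal C}|C|$. In any model, the measurements descending from a latent form a clique, and these cliques cover the edges of $D$. The minimum number of latents, denoted $k(D)$, is therefore the same for flat and general models.

For edges there are two minima. We write $s(D)$ for the minimum over flat models and $s^*(D)$ for the minimum over all models.

**Example 2 (The two edge minima differ).** Let $D$ be the complete graph on $\{u,v,a,b,c\}$ with the edge $uv$ removed. In any ECC, the cliques containing $u$ have weight at least 4, as do those containing $v$. No clique contains both, so $s(D)\ge8$. But
$$L_1\to u,\quad L_2\to v,\quad L_1\to L_3,\quad L_2\to L_3,\quad L_3\to a,b,c$$
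is a model with 7 edges.

The edge bound in Proposition 8 of Markham and Grosse-Wentrup must therefore be read as a statement about flat models. We treat the two classes separately.

**Definition 3 (Overhead and price).** For $\alpha\ge0$, the *edge overhead* of $D$ is
$$\beta_\alpha(D)=\min\left\{\frac{e(G)}{s(D)}:\ \ell(G)\le(1+\alpha)k(D)\right\},$$
and the *price of simultaneous minimality* is
$$\rho(D)=\min_G\max\left\{\frac{\ell(G)}{k(D)},\frac{e(G)}{s(D)}\right\}.$$
In both, $G$ ranges over flat models of $D$. We define $\beta^*_\alpha(D)$ and $\rho^*(D)$ in the same way, using all models of $D$ and $s^*(D)$.

All four quantities are at least 1. The definitions give
$$\min\{1+\alpha,\beta_\alpha(D)\}\le\rho(D)\le\max\{1+\alpha,\beta_\alpha(D)\},\tag{1}$$
and likewise for the starred quantities. We abbreviate
$$\Phi(x,\alpha)=\min\{x,\sqrt{x/\alpha}\},$$
reading $1/0$ as $\infty$.

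## 3 CONFLICTING EDGE CLIQUE COVERINGS

We build graphs that have one cover with few cliques and another with small weight, but no cover with both properties. Each graph has a set of *marked* edges. Every clique either contains few marked edges, or spends at least one vertex for each marked edge it contains.

A *rectangle* of a 0/1 matrix is an all-ones submatrix $Z\times W$. Its *area* is $|Z||W|$ and its *weight* is $|Z|+|W|$. We include proofs of the following known facts for completeness.

**Proposition 4.** *Let $d\ge2$ be even, $\sigma=2^d$ and $t=\sqrt\sigma$. Let $H$ be the $\sigma\times\sigma$ matrix $H(z,y)=\langle z,y\rangle\in\mathbb F_2$, for $z,y\in\mathbb F_2^d$.*

*(a) $H$ has at least $\sigma^2/4$ ones.*

*(b) Every rectangle has area at most $\sigma$.*

*(c) The ones can be covered by rectangles of total weight at most $2t\sigma$.*

*(d) Some DAG with $4d\sigma$ edges has input and output vertices indexed by $\mathbb F_2^d$, such that input $z$ reaches output $y$ exactly when $H(z,y)=1$.*

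*Proof.* (a) Each of the $\sigma-1$ nonzero rows has $\sigma/2$ ones.

(b) If $Z\times W$ is a nonempty rectangle and $z_0\in Z$, then $Z+z_0\subseteq W^\perp$. Hence $|Z|\le\sigma/|\operatorname{span}W|\le\sigma/|W|$.

(c) Split vectors into two halves. For $u,v\in\mathbb F_2^{d/2}$ and $\varepsilon\in\mathbb F_2$, take
$$\{(z',u):\langle z',v\rangle=\varepsilon\}\times\{(v,y'):\langle u,y'\rangle=1+\varepsilon\}.$$
These are rectangles, and they cover all ones. For each of the $\sigma$ pairs $(u,v)$, the two rectangles have total weight $2t$.

(d) Use vertices $(j,u,\varepsilon)\in\{0,\dots,d\}\times\mathbb F_2^d\times\mathbb F_2$. Draw an edge from $(j-1,u,\varepsilon)$ to $(j,u',\varepsilon+u_ju'_j)$ whenever $u'$ agrees with $u$ outside coordinate $j$. Then $(0,z,0)$ reaches $(d,y,1)$ exactly when $\langle z,y\rangle=1$. ∎

From now on, whenever $\sigma\ge4$ is a power of 4, the symbols $d$, $t$ and $H$ have these meanings. The next construction is the main one.

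**Proposition 5.** *For $n\ge2$ and $0\le\alpha\le n^{1/3}$, some graph $D$ with at most $n$ vertices has $\beta_\alpha(D)=\Omega(\Phi(n,\alpha))$.*

*Proof.* Since $\beta_\alpha\ge1$, we may assume that $n$ is large. Take integers $g\ge2$ and $m\ge1$, and a power $\sigma$ of 4, satisfying
$$\alpha m\le g/16,\qquad \sigma\ge24(1+\alpha).\tag{2}$$
We choose their values at the end. Put $N=m\sigma$, and obtain the $N\times N$ matrix $A$ by repeating each row and column of $H$ exactly $m$ times. Then $A$ has at least $N^2/4$ ones, its rectangles have area at most $N^2/\sigma$, and it has a rectangle cover of weight at most $2tN$.

*The graph.* For each $i\in[g]$, take a set of *rows* $X_i=\{x_{i,a}:a\in[N]\}$ and a set of *columns* $Y_i=\{y_{i,b}:b\in[N]\}$. These $2gN$ vertices are joined as follows.

- The set $Y$ of all columns is a clique.
- Distinct rows $x_{i,a}$ and $x_{j,a'}$ are adjacent exactly when $i=j$ or $a=a'$.
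- A row $x_{i,a}$ and a column $y_{j,b}$ are adjacent exactly when $i\ne j$ or $A(a,b)=1$.

Mark the edges between $X_i$ and $Y_i$, for every $i$. There are at least $gN^2/4$ marked edges.

*A cover with few cliques.* Take $Y$, the $g$ cliques $B_i=X_i\cup(Y\setminus Y_i)$, and the $N$ cliques
$$K_a=\{x_{i,a}:i\in[g]\}\cup\{y_{j,b}:j\in[g],\ A(a,b)=1\}.$$
They cover every edge, so $k(D)\le N+g+1$.

*A cover with small weight.* Remove the columns from every $K_a$. Only marked edges become uncovered. Cover them with a rectangle cover of $A$ in each $X_i\times Y_i$. The rectangles give cliques, because $X_i$ and $Y_i$ are cliques. Thus
$$s(D)\le gN+g^2N+gN+2tgN=gN(2t+g+2).$$

*No cover does both.* Call a clique *wide* if it contains two rows from the same $X_i$. No row outside $X_i$ is adjacent to both, so all rows of the clique lie in $X_i$. Its marked edges then form a rectangle of $A$, and there are at most $N^2/\sigma$ of them. In a clique $C$ that is not wide, each column is on at most one marked edge, so $C$ has at most $|C|$ marked edges.

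Consider an ECC with at most $(1+\alpha)k(D)$ cliques. A clique containing the edge $x_{1,a}x_{2,a}$ has only rows with second index $a$. These $N$ edges therefore require $N$ distinct cliques, none of them wide. By (2) and $g+1\le3g/2$, the number of wide cliques is at most
$$(1+\alpha)(N+g+1)-N=\alpha m\sigma+(1+\alpha)(g+1)\le g\sigma/8.$$
The wide cliques cover at most $gN^2/8$ marked edges. The other cliques must cover at least $gN^2/8$, so their weight is at least $gN^2/8$. Hence
$$\beta_\alpha(D)\ge\frac{N}{8(2t+g+2)}.\tag{3}$$

*Parameters.* In both cases below, $\sigma$ is the largest power of 4 with $2gm\sigma\le n$.

If $\alpha\ge1/8$, take $m=1$ and $g=\lceil16\alpha\rceil$. Then $\sigma=\Theta(n/\alpha)=\Omega(n^{2/3})$, so (2) holds for large $n$, and $g=O(t)$. The bound (3) is $\Omega(t)=\Omega(\sqrt{n/\alpha})$.

If $\alpha<1/8$, take $g=2$ and $m=\lfloor\min\{1/(8\alpha),n/256\}\rfloor$. Then $\sigma\ge64$, and (2) holds. The bound (3) is $\Omega(mt)=\Omega(\sqrt{nm})=\Omega(\Phi(n,\alpha))$. ∎

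The restriction $\alpha\le n^{1/3}$ comes from the cliques $B_i$, whose weight dominates once $g$ exceeds $t$. If only the clique number is bounded, we can remove the restriction by sharing each such clique among many copies of $H$.

**Proposition 6.** *For every integer $\omega\ge2$ and all $0\le\alpha\le\omega$, some graph $D$ with clique number at most $\omega$ has $\beta_\alpha(D)=\Omega(\Phi(\omega,\alpha))$.*

*Proof.* For $\alpha\le1$, apply Proposition 5 with $n=\omega$. Let $\alpha>1$ and $g=\lceil16(1+\alpha)\rceil$. If $\omega<16g$, then $\Phi(\omega,\alpha)=O(1)$ and a single edge suffices. Otherwise let $\sigma\ge4$ be the largest power of 4 with $4g\sigma\le\omega$, and put $q=\binom{2g}{g}$.

*The graph.* The columns form a clique $Y$, partitioned into blocks $Y_i=\{i\}\times\mathbb F_2^d$ for $i\in[2g]$. The rows are the triples $(i,T,z)$, where $T\subseteq[2g]$, $|T|=g-1$, $i\in[2g]\setminus T$ and $z\in\mathbb F_2^d$. Such a row has *first label* $T$ and *second label* $(T\cup\{i\},z)$. Two distinct rows are adjacent exactly when they agree in at least one label.

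The row $(i,T,z)$ is joined to all of $Y_j$ for each $j\in T$. It is also joined, by marked edges, to the columns $(i,y)$ with $H(z,y)=1$. There are no other edges. There are $gq$ pairs $(i,T)$, and hence at least $gq\sigma^2/4$ marked edges.

*Its cliques.* The rows of a clique $C$ all share a label. Indeed, suppose two of them differ in the first label, so that they agree in the second. Any other row of $C$ differs from one of the two in the first label, and so has the same second label. It follows that $|C|\le(g+1)\sigma+2g\sigma\le\omega$.

If the rows of $C$ share the second label, their indices $i$ are distinct. Each column of $C$ is then on at most one marked edge of $C$.

Suppose instead that they share the first label $T$, and that $C$ has a marked edge ending in $Y_i$. Then $i\notin T$. A row $(i',T,z)$ with $i'\ne i$ has no neighbor in $Y_i$, so all rows of $C$ have index $i$. The marked edges of $C$ thus form a rectangle of $H$.

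In either case, $C$ has at most $\sigma+|C|$ marked edges.

*Two covers.* For each $T$, let $B_T$ consist of the rows with first label $T$ and the blocks $Y_j$ with $j\in T$. There are at most $q$ of these cliques, each of size $2g\sigma$. For each second label $(S,z)$, let $K_{S,z}$ consist of the $g$ rows with that label and the columns $(j,y)$ with $j\in S$ and $H(z,y)=1$. This is also a clique. Together with $Y$, these cliques cover $D$, so
$$k(D)\le1+q+q\sigma\le2q\sigma.$$
Now remove the columns from each $K_{S,z}$, and cover the marked edges by applying Proposition 4(c) to each pair $(i,T)$. This gives
$$s(D)\le2g\sigma+2gq\sigma+gq\sigma+2tgq\sigma\le4tgq\sigma.$$

*No cover does both.* If an ECC $\mathcal C$ has at most $(1+\alpha)k(D)\le gq\sigma/8$ cliques, then
$$w(\mathcal C)\ge gq\sigma^2/4-\sigma|\mathcal C|\ge gq\sigma^2/8.$$
Hence $\beta_\alpha(D)\ge t/32=\Omega(\sqrt{\omega/\alpha})$. ∎

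## 4 A COMPROMISE-FINDING ALGORITHM AND ITS COMPLEXITY

A cover of small weight has few large cliques, and its small cliques cover few edges. We can therefore keep the large cliques and pass the remaining edges to a cover with few cliques.

> **Algorithm 1:** merging two covers
>
> **Input:** ECCs $\mathcal K$ and $\mathcal S$ of $D$, and a threshold $\tau\ge1$
>
> **Output:** a flat model of $D$
>
> 1. Keep the cliques of $\mathcal S$ that have more than $\tau$ vertices.
> 2. Assign each edge they leave uncovered to one clique of $\mathcal K$ containing it.
> 3. Shrink each clique of $\mathcal K$ to the endpoints of its assigned edges, discarding it if there are none.
> 4. Create one latent for each clique from Lines 1 and 3.

The algorithm takes $O(n^2(|\mathcal K|+|\mathcal S|))$ time on $n$ measurements. Finding optimal input covers is NP-hard, but the following guarantee holds for arbitrary ones.

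**Proposition 7.** *The output of Algorithm 1 has at most $|\mathcal K|+w(\mathcal S)/\tau$ latents and at most $\tau\,w(\mathcal S)$ edges.*

*Proof.* Line 1 keeps at most $w(\mathcal S)/\tau$ cliques, of total weight at most $w(\mathcal S)$. Every edge assigned in Line 2 lies in a clique of $\mathcal S$ with at most $\tau$ vertices. Each such edge adds at most 2 to the weight of the cliques in Line 3. That weight is therefore at most
$$\sum_{C\in\mathcal S,\ |C|\le\tau}|C|(|C|-1)\le(\tau-1)\,w(\mathcal S).\qquad∎$$

This is enough to match Section 3.

**Proposition 8.** *If $D$ has clique number at most $\omega$ and $0\le\alpha\le\omega$, then*
$$\beta_\alpha(D)\le\Phi(\omega,\alpha)\qquad\text{and}\qquad\rho(D)\le1+\omega^{1/3}.$$
*Consequently:*

*(a) the maximum of $\rho(D)$ over graphs with at most $n$ vertices is $\Theta(n^{1/3})$;*

*(b) the supremum of $\beta_\alpha(D)$ over graphs with clique number at most $\omega$ is $\Theta(\Phi(\omega,\alpha))$, for $0\le\alpha\le\omega$;*

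*(c) the maximum of $\beta_\alpha(D)$ over graphs with at most $n$ vertices is $\Theta(\Phi(n,\alpha))$, for $0\le\alpha\le n^{1/3}$.*

*Proof.* Write $k=k(D)$ and $s=s(D)$. Choose ECCs with $|\mathcal K|=k$ and $w(\mathcal S)=s$. The cover $\mathcal K$ alone shows that $\beta_\alpha(D)\le k\omega/s\le\omega$.

Let $\alpha>0$ and $\tau=s/(\alpha k)$. If $\tau<1$, then $|\mathcal S|\le s<\alpha k$, so $\beta_\alpha(D)=1\le\sqrt{\omega/\alpha}$. Otherwise Proposition 7 gives $\beta_\alpha(D)\le\tau$. Multiplying the two bounds,
$$\beta_\alpha(D)^2\le\frac{k\omega}{s}\cdot\frac{s}{\alpha k}=\frac\omega\alpha.$$
The bound on $\rho(D)$ follows from (1) with $\alpha=\omega^{1/3}$.

The clique number is at most the number of vertices, so all three upper bounds follow. The lower bounds in (b) and (c) are Propositions 6 and 5. For (a), use (1) and Proposition 5 with $\alpha=n^{1/3}$. ∎

## 5 MODELS WITH EDGES BETWEEN LATENTS

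Allowing edges between latents gives more candidates for a compromise, but it also lowers the edge minimum that a compromise must approach. In the worst case the second effect is the stronger one.

**Proposition 9.** *If $D$ has $n$ vertices, then*
$$\beta^*_\alpha(D)\le\max\left\{1,\frac n{1+\alpha}\right\}\qquad\text{and}\qquad\rho^*(D)=O\!\left(\sqrt{n/\log n}\right).$$

*Proof.* Write $k=k(D)$ and $s^*=s^*(D)$. Every latent has a child, so a model with $s^*$ edges has at most $s^*$ latents. If $s^*\le(1+\alpha)k$, this gives $\beta^*_\alpha(D)=1$. Otherwise a flat model with $k$ latents has at most $kn<s^*n/(1+\alpha)$ edges.

For the second claim, let $n$ be large and put $R=\sqrt{n/\log n}$. If $s^*\le Rk$, a model with $s^*$ edges suffices. Assume then that $s^*>Rk$.

Following Lupanov, split the latents of a flat model with $k$ latents into $\lceil k/r\rceil$ groups of size at most $r=\lfloor(\log n)/3\rfloor$. For each group, classify the measurements by their set of parents in that group. For each nonempty parent set that occurs, add a new latent with those parents and with that class as its children. Delete the original edges.

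Every original latent keeps its measurement descendants, and every new latent has an original latent as a parent. The result is therefore a model of $D$. It has at most $k(1+2^r)=O(Rk)$ latents and at most $k2^r+n\lceil k/r\rceil$ edges. Since $s^*\ge n$ and $s^*>Rk$, the number of edges divided by $s^*$ is at most
$$\frac{n^{1/3}}R+1+\frac n{rR}=O(R).\qquad∎$$

For the lower bound we need a new graph, because a general model can reuse one group of latents for identical copies of $H$. We prevent this by permuting the rows of each copy independently.

**Proposition 10.** *For $n\ge2$ and $\alpha\ge0$, put $Q=n/((1+\alpha)\log^3n)$. Some graph $D$ with at most $n$ vertices has*
$$\beta^*_\alpha(D)=\Omega(Q)\qquad\text{and}\qquad\beta_\alpha(D)=\Omega(\sqrt Q).$$
*In particular, some graph with at most $n$ vertices has $\rho^*(D)=\Omega(\sqrt{n/\log^3n})$.*

*Proof.* Let $h=\lfloor2\log n\rfloor+1$ and $g=\lceil16(1+\alpha)h\rceil$. If $n<4(g+1)$, then $Q=O(1)$ and a single edge suffices. Otherwise let $\sigma\ge4$ be the largest power of 4 with $(g+1)\sigma\le n$. Then $\sigma=\Theta(Q\log^2n)$.

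*The graph.* The rows form a clique indexed by $\mathbb F_2^d$. The columns form another clique, partitioned into blocks $\{i\}\times\mathbb F_2^d$ for $i\in[g]$. Choose independent uniformly random permutations $\pi_1,\dots,\pi_g$ of $\mathbb F_2^d$. Join row $z$ to column $(i,y)$ when $H(\pi_i(z),y)=1$. There are at least $g\sigma^2/4$ such edges.

Fix $h$ distinct rows, and $h$ columns from distinct blocks. Each column of $H$ has at most $\sigma/2$ ones, so the chosen rows and columns are completely joined with probability at most $2^{-h^2}$. There are at most $n^{2h}<2^{h^2}$ choices. We may therefore fix permutations for which no choice is completely joined.

Now any set $Z$ of rows completely joined to a set $W$ of columns satisfies
$$|Z||W|\le h\sigma+h|W|.\tag{4}$$
This is clear if $|Z|<h$. Otherwise $W$ meets fewer than $h$ blocks, and Proposition 4(b) applies in each of them.

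*Models with few latents.* Take the row clique, the column clique, and one clique for each row together with its column neighbors. This shows that $k(D)\le\sigma+2\le2\sigma$.

Let $G$ be any model of $D$. For a latent $v$, let $W_v$ be the set of columns that are children of $v$. Let $Z_v$ be the set of rows descending from $v$ or from an ancestor of $v$. Every pair in $Z_v\times W_v$ has a common ancestor, and so is adjacent in $D$.

Conversely, every row–column edge lies in some $Z_v\times W_v$: take $v$ to be the last latent on a path from a common ancestor to the column. Summing (4) over all latents gives
$$g\sigma^2/4\le h\sigma\,\ell(G)+h\,e(G).$$
If $\ell(G)\le(1+\alpha)k(D)$, then $\ell(G)\le g\sigma/(8h)$, and hence
$$e(G)\ge\frac{g\sigma^2}{8h}.\tag{5}$$

*Models with few edges.* The row clique, the column clique and Proposition 4(c) give
$$s(D)\le(g+1)\sigma+2tg\sigma\le3tg\sigma.$$

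For a general model, take one latent above all rows and one above all columns. Add $g$ copies of the DAG in Proposition 4(d), with all their vertices latent, and make output $y$ of copy $i$ a parent of column $(i,y)$. For each row $z$, add a latent $L_z$ whose children are $z$ and input $\pi_i(z)$ of each copy $i$. Delete all latents that have no measurement descendant.

The measurements descending from $L_z$ are exactly $z$ and its column neighbors. The measurements descending from a vertex of a copy are all columns. So this is a model of $D$, and
$$s^*(D)\le4dg\sigma+3g\sigma+2\sigma\le7dg\sigma.$$

Dividing (5) by the two bounds, and using $d\le\log n$, we obtain
$$\beta_\alpha(D)\ge\frac t{24h}=\Omega(\sqrt Q),\qquad\beta^*_\alpha(D)\ge\frac\sigma{56hd}=\Omega(Q).$$
The last claim follows from the starred version of (1) with $\alpha=\sqrt{n/\log^3n}$. ∎

## 6 DISCUSSION

### 6.1 APPLICATIONS AND MINOR MODIFICATIONS

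A model that attains $\rho(D)$ is within that factor of the flat optimum for every penalty $a\,\ell(G)+b\,e(G)$ with $a,b\ge0$. No smaller factor works for all such penalties at once. Proposition 8(a) thus gives the worst-case cost of not deciding how to weigh latents against edges.

A little slack is nevertheless valuable. Insisting on the minimum number of latents can cost a factor of order $n$ in edges. Among flat models, any fixed percentage of additional latents reduces the worst case to order $\sqrt n$.

Algorithm 1 also bears on the interpretation of fitted models. With $\tau=n$ it only shrinks $\mathcal K$, after which no measurement has more parents than it has neighbors in $D$. Markham and Grosse-Wentrup report a model of a 61-item questionnaire in which one item has 425 parents. The same graph therefore has a model with no additional latents in which every item has at most 60 parents. The larger count reflects the choice of cover and is not forced by the dependencies.

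### 6.2 EXTENSIONS AND REMAINING GAPS

The exponents in our bounds are exact, but some logarithmic factors remain open. For flat models on $n$ measurements with $n^{1/3}<\alpha\le n$, Propositions 8 and 10 determine the overhead only within a factor $O(\log^{3/2}n)$. For general models, the gap is $O(\log^3n)$ for the overhead and $O(\log n)$ for the price.

The model with few edges in Proposition 10 has logarithmic depth. It would be interesting to know how the exponent moves from $1/3$ to $1/2$ as the permitted number of latent layers grows.
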